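# How many samples does greedy SED need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a dispatcher that does not know the service rates and applies Shortest-Expected-Delay (SED) routing to running sample means, without forced exploration. We ask how many initial samples per server this greedy policy needs. One long service time can shut a server out until the other servers overflow. We prove that this gives the total regret a power-law tail, which we determine up to constant factors for any number of heterogeneous servers. The expected regret is finite if and only if every server $j$ starts with more than $(M_j/\mu_j)\ln(M_j/\lambda)$ samples, where $\mu_j$ is its rate, $M_j$ is the total rate of the other servers, and $\lambda$ is the arrival rate. With $n\to\infty$ servers, failure becomes typical. A bounded number of samples gives regret $n^{\Theta(n)}$, and the regret drops from exponential to polynomial at an explicit multiple of $\ln n$ samples. The results hold for all rational rates and for almost all real rates.

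## 1 Introduction

A dispatcher in a data center or contact center often has to measure the speeds of its servers. The simplest approach is to time a few jobs on each server, route as if the averages were exact, and update the averages as more jobs finish. This paper determines how many jobs must be timed for this approach to work.

**The Greedy policy.** SED sends each customer to the server where its expected delay is smallest. Van Kempen, Sanders, Sloothaak and Wolf [1] study how to learn SED, and define regret as the number of decisions that differ from it. Their algorithm LASED uses a growing exploration threshold. It has finite expected regret for two servers with rational rates in a known range.

They also simulate Greedy, which applies SED to the current estimates and never explores. Greedy often beats LASED, but a poor initial guess can make it ignore a server. They examine numerically when forced exploration helps, and prove no bound for Greedy.

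**Main objective and challenges.** We give Greedy $k_j$ genuine service times from each server $j$ and ask for the distribution of its total regret. There is then no poor initial guess, and every misjudged server is eventually tried again when the other queues grow long. One might therefore expect a single sample to suffice.

The following heuristic shows why it does not. The initial average of server $j$ exceeds $y$ with probability roughly $e^{-k_j\mu_jy}$. The server is then unused until the others hold about $M_jy$ customers. If they behave as one pooled queue, this takes time $(M_j/\lambda)^{M_jy}$. The competition between these two exponentials produces a power law.

A proof must deal with a routing rule that changes after every departure, and with estimates that depend on the same service times as the queues. Several servers may also be misjudged at once.

### 1.1 Contributions

Theorem 1 gives the tail of the total regret and the growth of the expected regret, both up to constant factors. It yields the exact number of samples that each server needs. Theorem 2 gives a sharp sample threshold for the typical regret with many servers. Proposition 3 treats Greedy started from initial guesses, as in [1]. It shows that the expected regret can be infinite even when the guesses are exactly right.

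The main tool is Lemma 7. It shows that the servers overflow no faster than a pooled queue, even when the routing weights are wrong and change adaptively.

### 1.2 Outline

Section 2 describes the model, and Section 3 states the results. Section 4 analyzes the queues under Greedy, and Section 5 proves the theorems. Sections 6–8 contain related work, examples and conclusions. The remaining proofs are in Appendix A.

## 2 System description

### 2.1 Load balancing between $n$ queues

There are $n\ge2$ servers, each with its own unbounded queue. Service times at server $i$ are independent and exponential with rate $\mu_i$. Customers arrive as a Poisson process $A$ of rate $\lambda$ and are assigned irrevocably on arrival. The system starts empty, and $Q_i(t)$ is the number of customers at server $i$.

Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest rates. Write $M=\sum_i\mu_i$, $M_j=M-\mu_j$ and $M(J)=\sum_{i\in J}\mu_i$. We assume that $\rho=\lambda/M<1$, and put

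$$\gamma(J)=M(J)\ln^+\frac{M(J)}{\lambda},\qquad \gamma_j=M_j\ln^+\frac{M_j}{\lambda}.$$

The *potential departures* $D_i$ of server $i$ consist of its service completions and of dummy events generated at rate $\mu_i$ while it is idle. By memorylessness, $A,D_1,\dots,D_n$ are independent Poisson processes. They are also independent of all data observed before time $0$.

### 2.2 Routing using SED

A customer who finds $q_i$ customers at server $i$ has expected delay $(q_i+1)/\mu_i$ there. SED chooses a minimizer. We call the numbers $a/\mu_i$, $a\in\mathbb N_{\ge1}$, *levels*. Throughout, we assume that there are $c_0>0$ and $d\ge0$ such that

$$\frac a{\mu_i}\ne\frac b{\mu_j}\quad\Longrightarrow\quad\Big|\frac a{\mu_i}-\frac b{\mu_j}\Big|\ge c_0\,(a\vee b)^{-d}\qquad\text{for all }i,j\text{ and }a,b\in\mathbb N_{\geq 1}.\tag{1}$$

This holds with $d=0$ for rational rates. It also holds for algebraic rates by Liouville's theorem, and for almost every rate vector by the Borel–Cantelli lemma.

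## 3 Greedy SED

### 3.1 Algorithm description

Let $Y_{i,1},Y_{i,2},\dots$ be the service times of server $i$, and let $\bar Y_{i,l}$ be the average of the first $l$.

> **Algorithm 1 (Greedy).**
> 1. Before time $0$, observe the first $k_i\ge1$ service times of each server $i$. These are its *pilot samples*.
> 2. Maintain $\hat m_i(t)=\bar Y_{i,N_i(t)}$, where $N_i(t)$ is $k_i$ plus the number of completions at server $i$ by time $t$.
> 3. Send each customer to the server with the smallest *index* $(Q_i+1)\hat m_i$. Break ties by server number.

### 3.2 Regret definition

As in [1], a decision is a *mistake* if the chosen server does not minimize $(Q_i+1)/\mu_i$. Let $R(t)$ be the number of mistakes in $[0,t]$, and let $R=R(\infty)$. Let $T$ be the supremum of the times at which a mistake occurs.

### 3.3 Regret bounds

Define

$$\alpha_j=\frac{k_j\mu_j}{\gamma_j}\in(0,\infty],\qquad\alpha=\min_j\alpha_j,\qquad\kappa=\max\{k_j:\alpha_j=\alpha\}.$$

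We write $f\asymp g$ if $f/g$ stays between two positive constants for large arguments.

**Theorem 1.** *The total regret $R$ is almost surely finite. If $\alpha=\infty$, all its moments are finite. If $\alpha<\infty$, then*

$$\mathbb P(R>x)\asymp x^{-\alpha}(\ln x)^{\kappa-1},\qquad
\mathbb E R(t)\asymp\begin{cases}t^{1-\alpha}(\ln t)^{\kappa-1},&\alpha<1,\\(\ln t)^{\kappa},&\alpha=1,\\1,&\alpha>1.\end{cases}$$

*In particular,*

$$\mathbb ER<\infty\quad\Longleftrightarrow\quad k_j>\frac{M_j}{\mu_j}\ln\frac{M_j}{\lambda}\quad\text{for every }j.\tag{2}$$

Next, fix a base system and replicate it. That is, take equally many copies of each server and scale $\lambda$ so that $\rho$ is unchanged. Give each of the $n$ servers $k=k(n)$ pilot samples, and write $\bar\mu=M/n$.

Call a level $w$ *sufficient* if the servers with $1/\mu_i\le w$ have total rate greater than $\lambda$. With $\psi(x)=x-1-\ln x$, define

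$$\theta^*=\min\{\mu_jw:\ j\text{ a server},\ w\text{ a sufficient level},\ \mu_jw>1\},\qquad c^*=\frac1{\psi(\theta^*)}.$$

These numbers depend only on the base system. The choice $w=2/\mu_{\min}$ shows that $\theta^*\in(1,2]$. We write "whp" for "with probability tending to one as $n\to\infty$".

**Theorem 2.** *There are $c_1,c_2>0$, depending only on the base system, such that the following hold.*

*(i) If $k=o(\ln n)$, then, in probability,*
$$\frac{k\,\ln(1+R)}{n\ln n}\longrightarrow\frac{\bar\mu}{\mu_{\min}}\ln\frac1\rho .$$

*(ii) If $\limsup k/\ln n<c^*$, then $R\ge e^{c_1n}$ whp.*

*(iii) If $\liminf k/\ln n>c^*$, then $R\le n^{c_2}$ whp.*

Finally, return to a fixed system. In a *cold start*, $k_i=0$, and $\hat m_i$ equals a fixed positive guess until the first completion at server $i$. Put $\beta_1=\min_j\mu_j/\gamma_j$ and $\beta_2=\min_j(\mu_j+\lambda)/\gamma_j$.

**Proposition 3.** *Consider a cold start from arbitrary guesses.*

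*(a) Under Greedy, $R<\infty$ almost surely. If $\beta_1<\infty$, then $x^{-\beta_2-o(1)}\le\mathbb P(R>x)\le x^{-\beta_1+o(1)}$. If $\beta_2<1$, then $t^{1-\beta_2-o(1)}\le\mathbb ER(t)\le t^{1-\beta_1+o(1)}$.*

*(b) Let $f(t)=O((\ln t)^4)$ be non-decreasing and unbounded. Whenever some server has received fewer than $f(t)$ customers, override Greedy and choose a server that has received the fewest. Then all moments of $R$ are finite.*

The proof of Proposition 3 is in Appendix A.4.

### 3.4 Discussion

**Spare capacity.** We have $M_j\ln(M_j/\lambda)\ge M_j-\lambda$. One sample per server therefore gives infinite expected regret whenever $M-\lambda\ge2\mu_{\min}$.

**Unknown load.** By (2), no fixed sample size works at all loads. By Proposition 3(b), an exploration threshold that grows arbitrarily slowly does, and it needs no prior bounds on the rates.

**Expected and typical regret.** With many servers, finite expected regret requires order $n$ samples per server. Polynomial regret with high probability requires only order $\ln n$.

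**Limitations.** For a cold start we only bracket the tail exponent, within a factor $1+\lambda/\mu_{\min}$. Also, $R$ counts decisions over an infinite horizon and does not weigh them by the delay they cause.

## 4 Queue dynamics under Greedy

### 4.1 Mature servers

We use the martingale bound for sample means that also appears in [1].

**Lemma 4.** *Let $k\ge1$. For $x>1$, $\mathbb P(\sup_{l\ge k}\mu_i\bar Y_{i,l}\ge x)\le e^{-k\psi(x)}$. For $0<x<1$, $\mathbb P(\inf_{l\ge k}\mu_i\bar Y_{i,l}\le x)\le e^{-k\psi(x)}$.*

*Proof.* The sequence $x^{-l}\exp((1-1/x)\,l\mu_i\bar Y_{i,l})$ is a non-negative martingale with mean one. On either event its supremum is at least $e^{k\psi(x)}$. Apply Ville's inequality. ∎

The analysis uses a scale $\ell\ge n$, which corresponds to times of order $e^\ell$. Put

$$\delta=\ell^{-4d-5},\qquad L=\lceil\ell^3/\delta^2\rceil,\qquad B=8d+23.$$

Server $i$ is *mature* once $N_i\ge L$, and *immature* before.

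A constant is *uniform* if it depends only on $\mu_{\min},\mu_{\max},\rho,c_0$ and $d$. An event is *negligible* if its probability is at most $Ce^{-c\ell^2}$, with uniform $C,c>0$. Since $\psi(1\pm\delta)\ge\delta^2/4$, Lemma 4 shows that the complement of

$$\mathcal A=\{|\mu_i\bar Y_{i,l}-1|\le\delta\text{ for all }i\text{ and all }l\ge L\}$$

is negligible.

### 4.2 Upper bound on the starvation time

A large enough surge of arrivals forces Greedy to use an immature server. This gives the next lemma, which is proved in Appendix A.1.

**Lemma 5.** *Let $j$ be a server and $0<y\le\ell^2$.*

*(a) Let $J\not\ni j$ contain every $i\ne j$ with $\mu_iy\ge1-\delta$. Fix a time interval of length $\ell^Be^{\gamma(J)y}$. The event that $\hat m_j\le y$ throughout this interval and $j$ is immature at its end is negligible.*

*(b) Suppose that $\gamma_j>0$, and fix an interval of length $h$. Consider the event that $\mathcal A$ holds and that, throughout the interval, $j$ is idle, $\hat m_j\le y$, and all other servers are mature. Given the pilot samples, it has probability at most $2\exp(-che^{-\gamma_jy})$, where $c>0$ depends only on $\lambda$ and the rates.*

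Mistakes stop soon after all servers have matured. This is the only place where (1) is needed. The proof is in Appendix A.2.

**Lemma 6.** *There is a uniform $C_*\geq 1$ such that the following event is negligible: all servers are mature at time $e^\ell$, and a mistake occurs in $[C_*ne^\ell,3C_*ne^\ell]$.*

### 4.3 Lower bound on the starvation time

Fix a set $G_0$ of servers and numbers $K,z>1$. Let $G(s)$ consist of those $i\in G_0$ for which $\mu_i\hat m_i\in[1/K,K]$ throughout $[0,s]$. Put $G_\infty=\bigcap_sG(s)$.

Let $\tau_y$ be the first time at which an arriving customer finds index at least $y$ at every server of $G_0$. Before $\tau_y$, every customer joins a server with index below $y$. For $t,\chi\ge1$, define the overflow event

$$\mathcal O(t,\chi)=\{M(G_\infty)\ge z\lambda,\ \ \tau_y\le t,\ \ \mu_i\hat m_i(\tau_y-)\le\chi\text{ for all }i\in G_\infty\}.$$

The last condition is automatic when $\chi=K$.

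**Lemma 7.** *Let $\Gamma=z\lambda\ln z$. The following bounds hold conditionally on the pilot samples.*

*(a) If $K^2<z$, then $\mathbb P(\mathcal O(t,\chi))\le Cte^{-\Gamma y/\chi}$, where $C$ depends only on $K$, $z$, $\lambda$ and the rates.*

*(b) For every $\varepsilon>0$ there is $y_0=y_0(\varepsilon,K,z,\mu_{\min})$ such that $\mathbb P(\mathcal O(t,\chi))\le(1+Mt)\,e^{-\Gamma y/\chi+\varepsilon My}$ for $y\ge y_0$.*

The proof is in Appendix A.3. For a pooled queue, one would use a Lyapunov function with a factor $z$ for each customer. That function has positive drift when a server idles. We instead let the factor of a customer increase towards $z$ with its position in the queue.

### 4.4 The cost of an idle server

**Lemma 8.** *There is a uniform $C$ such that the following holds with $\pi=e^{-Cn}$. Fix an interval of integer length $t$. The probability that some server is idle throughout it, while fewer than $\pi t/2$ mistakes occur in it, is at most $e^{-\pi t/8}$.*

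*Proof.* Let $r=\lfloor M/\mu_{\min}\rfloor+1$. A unit interval contains $r$ arrivals and no potential departure with probability at least $e^{-2M}(\lambda/r)^r\ge e^{-Cn}$. Suppose that server $j$ is idle throughout such an interval. A customer is correctly sent to $i$ only if $q_i+1\le\mu_i/\mu_j$. Hence at most $M/\mu_j<r$ of the decisions are correct. Disjoint unit intervals are independent, so the Chernoff bound completes the proof. ∎

## 5 Proof of the regret bounds

Define

$$W_j=\sup_{l\ge k_j}\bar Y_{j,l},\qquad y_j(\ell)=\min\Big\{\ell^2,\frac{\ell-\sqrt\ell}{\gamma_j}\Big\}.$$

For large $\ell$ we have $\ell^Be^{\gamma_jy_j(\ell)}\le e^\ell/4$. Apply Lemma 5(a) with $J$ the set of all servers other than $j$. For any fixed interval of length $e^\ell/4$, we obtain that, outside a negligible event,

$$\hat m_j\le y_j(\ell)\text{ throughout the interval}\quad\Longrightarrow\quad j\text{ is mature at its end}.\tag{3}$$

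Combining (3) with Lemma 6 at the scales $\ell,\ell+1,\ell+2,\dots$ shows that

$$\{W_j\le y_j(\ell)\text{ for all }j\}\cap\{T>C_*ne^\ell\}\quad\text{is negligible}.\tag{4}$$

In Sections 5.1 and 5.2, the system and the $k_j$ are fixed, constants may depend on them, and $t=e^\ell\to\infty$.

### 5.1 Bounding the tail from above

Since $R\le A(T)$,

$$\mathbb P(R>x)\le\mathbb P\big(T>x/(2\lambda)\big)+e^{-x/6}.\tag{5}$$

It therefore suffices to bound the tail of $T$. If $\gamma_j=0$, then $\{W_j>y_j(\ell)\}$ is negligible by Lemma 4. Thus (4) settles the case $\alpha=\infty$.

Suppose that $\alpha<\infty$, and let $W_j'=\sup_{l>k_j}\bar Y_{j,l}$. For $\gamma_j>0$, Lemma 4 gives

$$\mathbb P(W_j>y_j(\ell))\le t^{-\alpha_j+o(1)},\qquad\mathbb P(W_j'>y_j(\ell))\le t^{-\alpha_j(1+1/k_j)+o(1)}.$$

The $W_j$ are independent. Hence, outside an event of probability $O(t^{-\alpha})$:

- $\mathcal A$ holds, and $W_i\le\ell^2$ and $W_i'\le y_i(\ell)$ for every $i$;
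- at most one server $j$ has $W_j>y_j(\ell)$, and that server has $\gamma_j>0$;
- every server has a potential departure in $[t/2,3t/4]$;
- (3) holds for every server on both $[0,t/4]$ and $[3t/4,t]$.

All servers except possibly $j$ are then mature at time $t/4$. If $j$ completes a service by time $3t/4$, its later estimates are at most $W_j'$, so it is mature at time $t$. Otherwise it is idle throughout $[t/4,t/2]$, with estimate $\bar Y_{j,k_j}$. By Lemma 5(b), this last case has probability at most

$$C\int_0^\infty y^{k_j-1}e^{-k_j\mu_jy}\exp(-cte^{-\gamma_jy})\,dy
=C't^{-\alpha_j}\int_{-\ell}^\infty(\ell+v)^{k_j-1}e^{-\alpha_jv}\exp(-ce^{-v})\,dv .$$

Here we substituted $y=(\ell+v)/\gamma_j$. The last integral is $O(\ell^{k_j-1})$.

Thus the probability that some server is immature at time $t$ is $O(t^{-\alpha}\ell^{\kappa-1})$. Apply Lemma 6 and sum over the scales $\ell,\ell+1,\dots$ to obtain $\mathbb P(T>C_*nt)=O(t^{-\alpha}\ell^{\kappa-1})$. With (5), this gives the upper tail bound of Theorem 1, and hence $R<\infty$ almost surely.

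### 5.2 Bounding the tail from below

Choose $j$ with $\alpha_j=\alpha<\infty$ and $k_j=\kappa$. Let $G_0$ contain all other servers and put $z=M_j/\lambda$, so that $\Gamma=\gamma_j$. Choose $K\in(1,2)$ with $K^2<z$, and define

$$\mathcal B=\{\mu_i\bar Y_{i,l}\in[1/K,K]\text{ for all }i\ne j\text{ and }l\ge1\}.\tag{6}$$

This event has positive probability for every $K>1$. Indeed, fix a small $\varepsilon>0$. By the strong law of large numbers, for large $l_0$ there is probability at least $1/2$ that $|\sum_{r=l_0+1}^l(\mu_iY_{i,r}-1)|\le\varepsilon l$ for all $l>l_0$. Independently, the first $l_0$ values $\mu_iY_{i,r}$ lie within $\varepsilon$ of one with positive probability.

Let $y=(\ell+v)/\gamma_j$ for a constant $v>0$, and put $\mathcal S=\{\bar Y_{j,k_j}\ge y\}$. This event is independent of $\mathcal B$, and the gamma tail gives $\mathbb P(\mathcal S)\asymp t^{-\alpha}\ell^{\kappa-1}$. On $\mathcal S$, server $j$ is idle until $\tau_y$.

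Apply (3) at scale $\ell/2$. On $\mathcal B$ and outside a negligible event, every $i\ne j$ satisfies $\mu_i\hat m_i\le\chi:=1+32\ell^{-5}$ from time $\sqrt t$ onwards. So, up to a negligible event,

$$\mathcal B\cap\{\tau_y\le t\}\subseteq\mathcal O(\sqrt t,K)\cup\mathcal O(t,\chi).$$

Negligible events have probability $o(\mathbb P(\mathcal S))$. Lemma 7(a) therefore yields

$$\mathbb P(\mathcal B,\ \tau_y\le t\mid\mathcal S)\le Ce^{\ell/2-\ell/K}+Ce^{\ell-(\ell+v)/\chi}+o(1)=Ce^{-v}+o(1).$$

Choose $v$ with $Ce^{-v}<\mathbb P(\mathcal B)/2$. Then $\mathbb P(\tau_y>t\mid\mathcal S)\ge\mathbb P(\mathcal B)/2$ for large $t$. By Lemma 8, there is $c>0$ such that

$$\mathbb P(R(t)\ge ct)\ge c\,t^{-\alpha}(\ln t)^{\kappa-1}\qquad\text{for large }t.\tag{7}$$

This proves the lower tail bound.

To bound the expected regret from below, use (7) and $R(t)\ge R(s)$ for $s\le t$. To bound it from above, use Section 5.1 and $R(t)\le(R\wedge2\lambda t)+(A(t)-2\lambda t)^+$. Together these give

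$$\mathbb ER(t)\asymp\int_2^tx^{-\alpha}(\ln x)^{\kappa-1}\,dx .$$

This completes the proof of Theorem 1. ∎

### 5.3 Bounding the regret with many servers

From here on in this section, $G_0$ contains all $n$ servers, and constants do not depend on $n$.

**Lemma 9.** *For every $\varepsilon\in(0,1)$ there is $y_0$ such that, for any sequences $k(n)\geq1$ and $y=y(n)\ge y_0$, we have $\ln\tau_y>(1-\varepsilon)My\ln(1/\rho)$ whp.*

*Proof.* Take a small $\beta>0$ and put $z=(1-\beta)/\rho>1$. By Lemma 4, there is $K$ such that each server has $\mu_i\bar Y_{i,l}\in[1/K,K]$ for all $l\ge1$ with probability at least $1-\beta/2$. By the law of large numbers, $M(G_\infty)\ge(1-\beta)M=z\lambda$ whp.

Since $\gamma_i\le M\ln(1/\rho)$, we can choose $\ell=C_1n$ with $C_1\ge1$ and $y_i(\ell)\ge K/\mu_{\min}$ for all $i$. By (3), whp every $i\in G_\infty$ has $\mu_i\hat m_i\le1+\beta$ from time $e^\ell$ onwards. Hence

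$$\mathbb P(\tau_y\le t)\le\mathbb P(\mathcal O(e^\ell,K))+\mathbb P(\mathcal O(t,1+\beta))+o(1).$$

Here $\Gamma=(1-\beta)M\ln z$. If $\beta$, and then $\varepsilon'$, are small enough, then

$$\frac\Gamma K-\varepsilon'M\ge\frac\Gamma{2K},\qquad\frac\Gamma{1+\beta}-\varepsilon'M\ge\Big(1-\frac\varepsilon2\Big)M\ln\frac1\rho .$$

Apply Lemma 7(b) with $\varepsilon'$. The first overflow probability tends to zero if $y_0$ is large. The second tends to zero for $\ln t=(1-\varepsilon)My\ln(1/\rho)$. ∎

**Proof of Theorem 2(i).** Let $y^*=\ln n/(k\mu_{\min})$, which tends to infinity, and let $\ell^*=My^*\ln(1/\rho)$. We show that $\ln(1+R)/\ell^*\to1$. Fix $\varepsilon\in(0,1)$.

By Lemma 4 and a union bound, $\max_jW_j\le(1+\varepsilon)y^*$ whp. For $\ell=(1+2\varepsilon)\ell^*$ and large $n$, we have $y_j(\ell)\ge(1+\varepsilon)y^*$ for all $j$. Hence (4) and $R\le A(T)$ give $\ln(1+R)\le(1+3\varepsilon)\ell^*$ whp.

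Conversely, a server of rate $\mu_{\min}$ has pilot average at least $y=(1-\varepsilon)y^*$ with probability at least $n^{-(1-\varepsilon)}$. There are $\Theta(n)$ servers of that rate, so whp one of them has such an average. It is idle until $\tau_y$. Lemmas 8 and 9 give $\ln R\ge(1-\varepsilon)^2\ell^*-O(n)$ whp. Since $n=o(\ell^*)$, the claim follows. ∎

**Proof of Theorem 2(ii).** By part (i) and a subsequence argument, we may assume that $k\to\infty$. Choose a rate $\nu$ and a sufficient level $w$ with $\nu w=\theta^*$. Choose $\theta>\theta^*$ with $\limsup k\psi(\theta)/\ln n<1$.

By Cramér's theorem, a server of rate $\nu$ has pilot average at least $\theta/\nu$ with probability $e^{-k(\psi(\theta)+o(1))}$. So whp such a server $j$ exists, and we work on that event.

Choose $K>1$ such that $Kw<\theta/\nu$ and no level lies in $(w,K^2w]$. Let $b_i=\lfloor\mu_iw\rfloor$, and call a server $i\in G(s)$ *full* if $Q_i(s)=b_i$. Define

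$$I(s)=\sum_{i=1}^nb_i-\sum_{i\in G(s)}Q_i(s).$$

For a small $\varepsilon>0$, let $\zeta$ be the first time at which $I\le\varepsilon n$ or $\sum_{i\notin G(s)}b_i>\varepsilon n$. Since $k\to\infty$, Lemma 4 and Markov's inequality show that whp the second condition never occurs.

Before $\zeta$, some $i\in G(s)$ has $Q_i<b_i$, and hence index at most $Kw$. Server $j$ and all full servers have larger indices. Up to time $\zeta$, therefore, $j$ stays idle and $Q_i\le b_i$ for all $i\in G(s)$. In particular, all but at most $I$ of the servers with $b_i\ge1$ are full.

Let $Z(s)$ count the departures from full servers with $b_i=\mu_iw$. Each such departure follows a distinct customer who raised that queue to $b_i$. That customer had expected delay $w>1/\mu_j$, so the decision was a mistake. Thus $R\ge Z(\zeta)$.

Put $m=\lceil2\varepsilon n\rceil$. Because $w$ is a sufficient level, we can fix $\varepsilon>0$ and $z>1$, depending only on the base system, such that for large $n$:

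- $I(0)>m$;
- when $I\le m$, the full servers with $b_i\ge1$ have total rate at least $z\lambda$;
- when $I\le m$, the process $Z$ jumps at rate at least $cn$.

Consider $U=z^{-(I\wedge m)}$. An arrival lowers $I$ by at most one, and a departure from $G(s)$ raises it by at least one. The drift of $U$ is therefore zero when $I>m$. When $I<m$, it is at most $U[\lambda(z-1)-z\lambda(1-1/z)]=0$. When $I=m$, it is at most $\lambda(z-1)z^{-m}$.

Hence $U-Cz^{-m}Z$ is a supermartingale up to time $\zeta$, for some constant $C$. Stop it also when $Z$ reaches $x=\lceil z^{\varepsilon n/2}\rceil$. Optional stopping gives

$$\mathbb P(\zeta<\infty,\ I(\zeta)\le\varepsilon n,\ Z(\zeta)<x)\le z^{\varepsilon n-m}(1+Cx)\longrightarrow0.$$

If $\zeta=\infty$, then $j$ is idle forever, and $R=\infty$ almost surely by Lemma 8. Thus $R\ge x$ whp. ∎

**Proof of Theorem 2(iii).** Choose $\theta\in(1,\theta^*)$ with $\liminf k\psi(\theta)/\ln n>1$. Take $\ell=C_1n$ with $C_1\ge1$ and $y_j(\ell)\ge2/\mu_{\min}$ for all $j$. Put $t=C_*ne^\ell$. The following hold whp:

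- $\mathcal A$ holds, and $W_j\le\theta/\mu_j$ for all $j$, by Lemma 4;
- no mistake occurs after time $t$, by (4);
- $\tau_y>t$ for a large constant $y$, by Lemma 9;
- every subinterval of $[0,t+\ell^3]$ of length $\ell^3$ contains a potential departure of each server and at most $3\lambda\ell^3$ arrivals.

The last property follows from a union bound over a grid of mesh $\ell^3/2$.

Call a customer *exceptional* if some immature server is busy just after its arrival. That server completes a service within time $\ell^3$. Immature servers complete at most $nL$ services in total. So at most $3\lambda\ell^3nL$ customers up to time $t$ are exceptional, and this number is polynomial in $n$.

Consider a mistake for a non-exceptional customer. It joins a mature server, with expected delay $w<2y$, while some server $j$ offers a smaller expected delay. The levels below $2y$ form a fixed finite set and $\delta\to0$, so $j$ cannot be mature when $n$ is large. Hence $j$ is immature, and therefore idle. Comparing the two indices gives

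$$1<\mu_jw\le\frac\theta{1-\delta}<\theta^*.$$

Call a server $j$ *exposed* if some level $w$ satisfies $1<\mu_jw<\theta^*$. We have shown that every remaining mistake requires an immature exposed server.

For an exposed server $j$, the largest such level is not sufficient, by the minimality of $\theta^*$. The set $J=\{i\ne j:\mu_j/\mu_i<\theta^*\}$ therefore has $M(J)\le\lambda$, so $\gamma(J)=0$. Apply Lemma 5(a) with this set and the bound $\hat m_j\le\theta/\mu_j$. It shows that whp all exposed servers are mature by time $\ell^B$. Whp, only polynomially many customers arrive before then. ∎

## 6 Related work

**Learning in queues.** The model, the regret and the Greedy policy come from [1], which also identifies starvation as the obstacle to Greedy. Krishnasamy et al. [2] prove constant regret for the greedy $c\mu$ rule with one server, and give a parallel-server example in which it is unstable. Cohen, Subramanian and Zhang [3] note that a few long service times can permanently stop learning in admission control. Choudhury et al. [4] learn static random routing, and Atar and Shwartz [5] route in a many-server system using a small initial sample. In our setting starvation always ends, and its duration determines the regret.

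**Greedy bandits and heavy tails.** In unstructured bandits, the greedy algorithm can have linear regret for every fixed size of the initial sample [6]. Diverse contexts can remove the need for exploration [7]. For finite reward structures, Slivkins, Xu and Zuo [8] characterize when the regret is logarithmic and when it is linear. In Theorem 1, every growth exponent in $(0,1)$ occurs.

Fan and Glynn [9] show that unlucky early samples give optimized bandit algorithms heavy regret tails. Power laws that arise from two competing exponentials are well known for restarted jobs and retransmissions [10, 11]. The heuristic in Section 1 is an instance of that mechanism.

**Overflow under shortest-queue routing.** Pooled geometric tails are known for Join-the-Shortest-Queue [12, 13], and for two-server SED with an integer rate ratio [14]. Puhalskii and Vladimirov [15] prove a large deviation principle for fixed routing weights. Lemma 7 allows the weights to depend on the past, and its second part is uniform in the number of servers.

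## 7 Numerical examples

The following values are evaluations of the formulas in Theorem 1.

| Service rates | $\lambda$ | $\alpha$ with one sample per server | Fewest samples for $\mathbb ER<\infty$ |
|---|---|---|---|
| $(5,10)$ | $1$ | $0.217$ | $(5,1)$ |
| $(1,1)$ | $0.2$ | $0.621$ | $2$ each |
| $(1,1)$ | $0.6$ | $1.958$ | $1$ each |
| $10$ servers of rate $1$ | $7$ | $0.442$ | $3$ each |
| $100$ servers of rate $1$ | $90$ | $0.106$ | $10$ each |

The first system is used in [1] to illustrate a poor initial guess for the fast server. By Proposition 3, its expected regret after a cold start lies between $t^{0.73}$ and $t^{0.79}$ for large $t$, whatever the guesses are. Both bounds come from starvation of the slow server.

For two identical servers, one sample each suffices exactly when $\rho>1/(2e)\approx0.184$. In the third row, the regret has finite mean and infinite variance.

For many identical servers, $\theta^*=2$, and the threshold in Theorem 2 is $\ln n/(1-\ln2)\approx3.26\ln n$ at every load. If half of the servers are three times as fast as the rest, then $\theta^*=4/3$ and the threshold is about $21.9\ln n$.

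## 8 Conclusion

Greedy SED almost surely makes only finitely many mistakes, because congestion eventually brings every server back into use. Spare capacity makes congestion rare, so the wait can have infinite mean. Condition (2) gives the exact number of initial samples that prevents this, and Theorem 2 gives the corresponding threshold for typical behavior in large systems. The exact exponent for a cold start remains open, as does the case of non-exponential service times.

## References

[1] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf, "Learning Adaptive SED for heterogeneous load balancing," arXiv:2609.06881, 2026.

[2] S. Krishnasamy, A. Arapostathis, R. Johari, and S. Shakkottai, "On learning the $c\mu$ rule in single and parallel server networks," arXiv:1802.06723, 2018.

[3] A. Cohen, V. Subramanian, and Y. Zhang, "Learning-based optimal admission control in a single-server queuing system," *Stochastic Systems*, 2024.

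[4] T. Choudhury, G. Joshi, W. Wang, and S. Shakkottai, "Job dispatching policies for queueing systems with unknown service rates," arXiv:2106.04707, 2021.

[5] R. Atar and A. Shwartz, "Efficient routing in heavy traffic under partial sampling of service times," *Mathematics of Operations Research*, 2008.

[6] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins, "Bandit social learning under myopic behavior," *NeurIPS*, 2023.

[7] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Management Science*, 2021.

[8] A. Slivkins, Y. Xu, and S. Zuo, "Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure," arXiv:2503.04010, 2025.

[9] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595, 2021.

[10] S. Asmussen, P. Fiorini, L. Lipsky, T. Rolski, and R. Sheahan, "Asymptotic behavior of total times for jobs that must start over if a failure occurs," *Mathematics of Operations Research*, 2008.

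[11] P. R. Jelenković and J. Tan, "Can retransmissions of superexponential documents cause subexponential delays?" *IEEE INFOCOM*, 2007.

[12] R. D. Foley and D. R. McDonald, "Join the shortest queue: Stability and exact asymptotics," *Annals of Applied Probability*, 2001.

[13] M. Kobayashi, Y. Sakuma, and M. Miyazawa, "Join the shortest queue among $k$ parallel queues: Tail asymptotics of its stationary distribution," *Queueing Systems*, 2013.

[14] J. Selen, I. Adan, S. Kapodistria, and J. van Leeuwaarden, "Steady-state analysis of shortest expected delay routing," *Queueing Systems*, 2016.

[15] A. A. Puhalskii and A. A. Vladimirov, "A large deviation principle for join the shortest queue," *Mathematics of Operations Research*, 2007.

[16] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, 1982.

## A Remaining proof details

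### A.1 Proof of Lemma 5

In part (b), let $J$ contain all servers other than $j$. In both parts, put $H=\lfloor M(J)y/(1-\delta)\rfloor+1$ and $z=M(J)/\lambda$. Call an interval $(s,v]$ a *surge* if

$$A(s,v]-\sum_{i\in J}D_i(s,v]\ge H.$$

**Frequency of surges.** Consider the $M/M/1$ queue driven by $A$ and $\sum_{i\in J}D_i$, started empty. It reaches $H$ only through a surge, and its mean time to do so is

$$\bar h=\frac1\lambda\sum_{a=1}^H\sum_{b=0}^{a-1}z^b.$$

By Markov's inequality, an interval of length $2\bar h$ contains a surge with probability at least $1/2$. Disjoint intervals are independent, so

$$\mathbb P(\text{a given interval of length }h\text{ contains no surge})\le2e^{-h/(3\bar h)}.\tag{8}$$

Since $n\le\ell$ and $y\le\ell^2$, we have $M(J)y\le\mu_{\max}\ell^3$, and hence $H\le M(J)y+C$. Also $z\le1/\rho$. Therefore, with uniform $C$,

$$\bar h\le C\ell^6e^{\gamma(J)y},\qquad\text{and}\qquad\bar h\le C(z-1)^{-2}e^{\gamma(J)y}\quad\text{if }z>1.\tag{9}$$

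**Starvation excludes surges.** Suppose that $\mathcal A$ holds. Suppose also that during $(s,v]$ server $j$ is idle with $\hat m_j\le y$, and every customer joins a mature server.

A customer who joins server $i$ finds an index of at most $y$ there. Just afterwards, therefore, $Q_i\le\mu_iy/(1-\delta)$. In particular, $i\in J$. Apply this bound to the last customer who joins $i$. It shows that the number of customers sent to $i$ during $(s,v]$ exceeds $D_i(s,v]$ by at most $\mu_iy/(1-\delta)$. Summing over $J$ shows that $(s,v]$ is not a surge. With (8) and (9), this proves (b).

**Proof of (a).** Divide the interval into $nL$ equal blocks. Since $nL\le2\ell^{8d+14}$, each half-block has length at least $\ell^9e^{\gamma(J)y}/4$. By (8) and (9), the following hold outside a negligible event: $\mathcal A$ occurs, every first half contains a surge, and every second half contains a potential departure of each server.

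Suppose that $\hat m_j\le y$ throughout and that $j$ is immature at the end. Each server completes at most $L$ services while immature, and $j$ has completed fewer. So there is a block in which no immature server completes a service.

An immature server that was busy at some time in the first half of this block would complete a service by the end of the second half. Hence all immature servers, including $j$, are idle throughout the first half. By the previous step, that half contains no surge. This is a contradiction. ∎

### A.2 Proof of Lemma 6

We use an exponential drift argument [16], applied to the square root of a quadratic function as in [1]. All constants are uniform, and we may assume that $\ell$ is large.

Let $t=e^\ell$, and let $\sigma$ be the first time from $t$ onwards at which $|\mu_i\hat m_i-1|>\delta$ for some $i$. If $\mathcal A$ holds and all servers are mature at time $t$, then $\sigma=\infty$.

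Write $|q|=\sum_iq_i$ and $F(q)=(\sum_iq_i^2/\mu_i)^{1/2}$, so that $|q|/\sqrt M\le F(q)\le|q|/\sqrt{\mu_{\min}}$. Between $t$ and $\sigma$, the chosen server $i$ satisfies

$$\frac{q_i+1}{\mu_i}\le\frac{1+\delta}{1-\delta}\min_l\frac{q_l+1}{\mu_l}\le\frac{1+\delta}{1-\delta}\cdot\frac{|q|+n}M.$$

The drift of $F^2$ is therefore at most

$$2\rho\,\frac{1+\delta}{1-\delta}\,(|q|+n)-2|q|+n\le-(1-\rho)|q|+3n.$$

By concavity of the square root, the drift of $F$ is at most $-(1-\rho)\sqrt{\mu_{\min}}/4$ when $|q|\ge6n/(1-\rho)$.

The jumps of $F$ have size at most $\mu_{\min}^{-1/2}$ and total rate at most $2n\mu_{\max}$. Let $U=e^{\eta F/n}$ for a small uniform $\eta>0$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $U$ has drift at most $-cU/n$ in the region above. Outside that region, $U$ and its drift are bounded. So the drift is at most $-cU/n+C$ everywhere, and for $s\ge t$,

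$$\mathbb E\big[U(s)\mathbf 1\{\sigma>s\}\mid\text{history up to }t\big]\le U(t)e^{-c(s-t)/n}+Cn.$$

We may discard the negligible event $\{A(t)>2\lambda t\}$. Then $U(t)\le e^{Ct}$. If $C_*$ is large, the right side is at most $Cn$ for all $s\ge C_*nt$.

If $|q|>\ell^4$, then $U\ge\exp(c\ell^{5/2})$. The expected number of customers who arrive in $[C_*nt,3C_*nt]$ before $\sigma$ and find $|q|>\ell^4$ is therefore at most $Cn^3t\exp(-c\ell^{5/2})$. The existence of such a customer is negligible.

For every other customer in this interval who arrives before $\sigma$, each index is within $\delta(\ell^4+1)/\mu_{\min}=O(\ell^{-4d-1})$ of the true expected delay. By (1), distinct expected delays differ by at least $c_0(\ell^4+1)^{-d}$. These customers are therefore routed correctly. ∎

### A.3 Proof of Lemma 7

**The Lyapunov function.** Put $p=\ln z/\ln(K^2)$ and $a_0=(1-K^{-2})\mu_{\min}$. For $\eta>0$, to be chosen later, define

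$$u(w)=\eta(1+a_0w)^p,\qquad g(w)=\frac{1+zu(w)}{1+u(w)},\qquad V(s)=\prod_{i\in G(s)}\prod_{b=1}^{Q_i(s)}g(b/\mu_i).$$

The function $g$ is increasing and takes values in $(1,z)$. In particular, removing a server from $G(s)$ cannot increase $V$. With $h(u)=u/(1+u)$, direct calculation gives

$$g-1=(z-1)h(u),\qquad1-\frac1g=\frac{z-1}z\,h(zu),\qquad\ln\frac zg\le\frac{z-1}{1+zu}\le\frac1u.\tag{10}$$

Let $\zeta$ be the minimum of $\tau_y$ and the first time at which $M(G(s))<z\lambda$. Before $\zeta$, every customer has joined a server with index below $y$. Therefore

$$Q_i(s)\le K\mu_iy\qquad\text{for }i\in G(s)\text{ and }s<\zeta.\tag{11}$$

**The drift.** Fix a time before $\zeta$, with queue lengths $q$ and $G=G(s)$. Write $u_i=u(q_i/\mu_i)$ and $\underline u=\min_{i\in G}u_i$.

If a customer joins $i\in G$, then $(q_i+1)/\mu_i\le K^2(q_l+1)/\mu_l$ for all $l\in G$. By the choice of $a_0$, this implies

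$$1+a_0\frac{q_i+1}{\mu_i}\le K^2\Big(1+a_0\frac{q_l}{\mu_l}\Big).$$

Since $K^{2p}=z$, we obtain $u((q_i+1)/\mu_i)\le z\underline u$. A customer who joins a server outside $G$ leaves $V$ unchanged. By (10) and $\lambda\le M(G)/z$, the drift of $V$ is at most

$$\frac{z-1}z\,V\Big[M(G)\,h(z\underline u)-\sum_{i\in G:\,q_i>0}\mu_i\,h(zu_i)\Big].\tag{12}$$

This is always at most $MV$. It is non-positive if every server in $G$ is busy. So if (12) is positive, then $\underline u=\eta$, and

$$\sum_{i\in G:\,q_i>0}\mu_i\,h(u_i)<Mz\eta.\tag{13}$$

**Optional stopping.** Suppose that the drift is at most $\Delta\ge0$ before $\zeta$. Since $V(0)=1$, the probability that $V$ reaches a value $v$ before time $t\wedge\zeta$ is at most $(1+\Delta t)/v$.

On $\mathcal O(t,\chi)$ we have $\zeta=\tau_y\le t$. Just before this time, the servers in $G_\infty$ hold at least $z\lambda y/\chi-n$ customers. Moreover, (10), (11) and the monotonicity of $u$ give

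$$\ln V(s)\ge\ln z\sum_{i\in G(s)}Q_i(s)-M\int_0^{Ky}\frac{dw}{u(w)},\qquad s<\zeta.$$

Consequently,

$$\mathbb P(\mathcal O(t,\chi))\le(1+\Delta t)\exp\Big(-\frac{\Gamma y}\chi+n\ln z+M\int_0^{Ky}\frac{dw}{u(w)}\Big).\tag{14}$$

**Proof of (a).** Here $p>1$, so the integral in (14) is bounded in $y$. Take $\eta=\mu_{\min}/(2zM)$. Then (13) forces $u_i<1$ for every busy $i\in G$. The queue lengths in $G$, and hence $V$, are therefore bounded wherever the drift is positive. So we can take $\Delta$ independent of $y$, and (14) gives (a).

**Proof of (b).** Take $\eta=\varepsilon/(3Kz^2)$. Wherever the drift is positive, (10), (11) and (13) give

$$\ln V\le(z-1)\sum_{i\in G}q_i\,h(u_i)\le z^2K\eta My=\frac{\varepsilon My}3.$$

We can therefore take $\Delta=Me^{\varepsilon My/3}$. Since $u(w)\to\infty$, the integral in (14) is at most $\varepsilon y/3$ for large $y$. Also $n\ln z\le M\ln z/\mu_{\min}\le\varepsilon My/3$ for large $y$. In both cases the required size of $y$ depends only on $\varepsilon$, $K$, $z$ and $\mu_{\min}$. Substitution in (14) gives (b). ∎

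### A.4 Proof of Proposition 3

The proofs of Lemmas 5–8 do not use $k_i\ge1$. Hence (3) and (4) hold for a cold start, with $W_j=\hat m_j(0)\vee\sup_{l\ge1}\bar Y_{j,l}$. Throughout, $t=e^\ell\to\infty$.

**Upper bounds in (a).** By Lemma 4, the event $\{W_j>y_j(\ell)\}$ has probability at most $t^{-\mu_j/\gamma_j+o(1)}$ if $\gamma_j>0$. If $\gamma_j=0$, its probability decays faster than any power of $t$. Now (4) and (5) give the upper tail bound and $R<\infty$ almost surely. The bound on $\mathbb ER(t)$ follows as in Section 5.2.

**Lower bounds in (a).** Let $j$ attain $\beta_2$. Let $G_0$ contain the other servers, and put $z=M_j/\lambda$. Choose $K>1$ with $\mu_i\hat m_i(0)\in[1/K,K]$ for all $i$, and define $\mathcal B$ by (6). Let $\sigma_j$ be the time at which $j$ receives its first customer. It is almost surely finite by (3).

For $\varepsilon>0$, put $y=(1+\varepsilon)\ell/\gamma_j$ and

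$$\mathcal S=\{y\le Y_{j,1}\le y+1\}\cap\{\text{no arrival in }(\sigma_j,\sigma_j+y+1]\}.$$

Then $\mathbb P(\mathcal S)\asymp e^{-(\mu_j+\lambda)y}=t^{-(1+\varepsilon)\beta_2}$, and $\mathcal S$ is independent of $(\sigma_j,\mathcal B)$. On $\mathcal S$, server $j$ is idle from time $\sigma_j+y+1$ until $\tau_y$.

Conditionally on $\mathcal S$, arrivals have intensity at most $\lambda$, and busy servers in $G_0$ complete services at their usual rates. The proof of Lemma 7 uses no other distributional property, so its bounds hold given $\mathcal S$. Apply (3) at scale $\ell/(2K)$, as in Section 5.2. This gives

$$\mathbb P(\mathcal B,\ \tau_y\le t\mid\mathcal S)\le\mathbb P\big(\mathcal O(t^{1/(2K)},K)\mid\mathcal S\big)+\mathbb P\big(\mathcal O(t,1+\varepsilon/2)\mid\mathcal S\big)+o(1).$$

Both terms tend to zero by Lemma 7(b), applied with a sufficiently small error parameter. So, given $\mathcal S$, server $j$ is idle throughout $[t/2,t]$ with probability at least $\mathbb P(\mathcal B)-o(1)$. Lemma 8 gives $\mathbb P(R(t)\ge ct)\ge c\,t^{-(1+\varepsilon)\beta_2}$ for large $t$. Since $\varepsilon$ is arbitrary, both lower bounds follow.

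**Proof of (b).** For large $\ell$, we have $f<L$ on $[0,3C_*nt]$. On this interval, forced customers therefore join only immature servers. The proofs of Lemmas 5 and 6 need the greedy rule only for customers who join mature servers. So both lemmas remain valid there, once $\sigma$ in Appendix A.2 is also stopped at the first time from $t$ onwards at which forcing is active.

Fix $k\ge1$, and let $t$ be so large that $f(t/4)\ge k$. Except with exponentially small probability, at least $nk$ customers arrive in $[t/4,t/2]$, and each server has at least $k$ potential departures in $[t/2,3t/4]$. Then $N_j(3t/4)\ge k$ for every $j$, so $\hat m_j\le\sup_{l\ge k}\bar Y_{j,l}$ from that time onwards.

By (3) and Lemma 4, the probability that some server is immature at time $t$ is at most $t^{-k(\beta_1\wedge1)+o(1)}$. Apply Lemma 6 at the scales $\ell,\ell+1,\dots$ and then (5). This gives $\mathbb P(R>x)\le x^{-k(\beta_1\wedge1)+o(1)}$. Since $k$ is arbitrary, all moments of $R$ are finite. ∎
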